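# How Far Ahead Must a Bitrate Controller Look? Tight Decay Rates for SODA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A predictive bitrate controller improves as it sees more of the future bandwidth. For the SODA controller, Chen et al. proved a competitive ratio of $1+O(\rho^K)$ with $K$ exact predictions. Their exponent $\log(1/\rho)$ is of order $\delta$, the relative margin by which the top bitrate exceeds the peak bandwidth. We raise the exponent to order $\sqrt\delta\log(1/\delta)$. Our guarantee needs neither their terminal constraint nor their fast-refill assumption, and its constants do not involve the buffer size. We also prove that this order is optimal among all online controllers, including randomized ones, whenever the buffer weight $\beta$ and the switching weight $\gamma$ satisfy $4\beta\gamma>1$. The threshold is exact for sufficiently large buffers: if $4\beta\gamma\le1$, the optimal exponent is of constant order however small $\delta$ is, and SODA attains that order too.

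## KEYWORDS

Adaptive bitrate streaming, Predictive control, Competitive analysis

## 1 INTRODUCTION

An adaptive bitrate (ABR) controller chooses video quality while the network bandwidth fluctuates. It must keep distortion low, protect the playback buffer, and avoid frequent switches. The SODA controller of Chen et al. [16] balances these goals by repeatedly optimizing over the next $K$ time steps. Their main theorem (Theorem 4.1, formally Theorem A.3) gives a version of SODA a dynamic regret of $O(\rho^KN)$ over $N$ steps and a competitive ratio of $1+O(\rho^K)$.

The strength of such a guarantee depends on how far $\rho$ is from one. If the bandwidth comes within a fraction $\delta$ of the top bitrate, the controller may be able to drain only $\delta$ units of buffer per step. The exponent in [16] is then proportional to $\delta$. That work gives no lower bound, so it leaves open how much of this loss is unavoidable.

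**Our Contributions.** We determine how the optimal exponent depends on $\delta$ (see Table 1).

1) **A Faster Rate for the Unmodified Controller.** SODA without a terminal constraint has an exponent of order $\sqrt\delta\log(1/\delta)$, with explicit constants. This holds even if filling the buffer is as slow as draining it (Theorem 4.1).
2) **A Matching Lower Bound.** If $4\beta\gamma>1$, no online controller improves this exponent by more than a constant factor, even under the assumptions of [16] (Theorem 4.2).
3) **An Exact Damping Threshold.** If $4\beta\gamma\le1$ and the buffer is large enough, the optimal exponent does not deteriorate as $\delta\to0$ (Theorem 4.3).

**Table 1: Exponents $\kappa$ in competitive ratios of the form $1+e^{-\kappa K}$, up to prefactors independent of $K$, as $\delta\to0$.**

| Result | Regime | Exponent | Horizon needed |
|---|---|---|---|
| Chen et al. [16] | fast refill, terminal constraint | $\Theta(\delta)$ | $\Theta(\delta^{-1}\log\frac1\delta)$ |
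| SODA, this paper | all weights | $\Omega(\sqrt\delta\log\frac1\delta)$ | $O(\delta^{-1/2})$ |
| Every controller | $4\beta\gamma>1$ | $O(\sqrt\delta\log\frac1\delta)$ | any |
| SODA, this paper | $4\beta\gamma\le1$, large buffer | $\Omega(1)$ | $O(\delta^{-1/2})$ |
| Every controller | all weights | $O(1)$ | any |

## 2 ANALYSIS GAPS AND OPPORTUNITIES

**Analysis Gaps.** Guarantees for predictive control rest on the fact that optimal plans from different states approach each other. While both plans use the top bitrate, their buffer levels move in parallel and do not approach at all. The analysis in [16] allows each such run to last until a full buffer is empty, which takes order $1/\delta$ steps. It credits each run with a constant contraction factor.

**Opportunities.** Both estimates can be improved.

- After an initial transient, the marginal value of buffered video stays in a bounded interval. A run of $d$ steps at an extreme bitrate moves this value by order $\delta d^2$ or more. Runs in optimal plans therefore have length $O(\delta^{-1/2})$.
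- Shifting the buffer during a run changes the cost at all $d$ of its steps. As a result, the run attenuates a perturbation by a power of $d$.

A logarithmic gain every $\delta^{-1/2}$ steps gives the exponent $\sqrt\delta\log(1/\delta)$.

## 3 MODEL OVERVIEW

### 3.1 The Time-Based Formulation

We use the theoretical model of [16]. At step $t$ the bandwidth is $\omega_t$, and the controller picks an inverse bitrate $u_t\in[1/r_{\max},1/r_{\min}]$. The buffer level must obey
$$x_t=x_{t-1}+\omega_tu_t-1\in[0,x_{\max}].$$
The initial pair $(x_0,u_0)$ is arbitrary within these ranges. The total cost is $\sum_{t=1}^Nf_t$, where
$$f_t=\omega_tu_t^2+\beta b(x_t)+\gamma(u_t-u_{t-1})^2,\qquad b(x)=\begin{cases}(x-\bar x)^2,&x\le\bar x,\\ \epsilon(x-\bar x)^2,&x>\bar x.\end{cases}$$
Here $\beta,\gamma>0$, $0<\epsilon\le1$ and $0<\bar x<x_{\max}$.

**Assumption 3.1.** *All bandwidths lie in $[\omega_{\min},\omega_{\max}]$, where $\omega_{\min}/r_{\min}\ge1+\delta$ and $\omega_{\max}/r_{\max}\le1-\delta$ for some $\delta\in(0,1)$.*

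We call such bandwidth sequences *admissible*. Chen et al. impose the same drain condition, together with the fast-refill condition $\omega_{\min}/r_{\min}\ge x_{\max}$. Their assumption implies ours whenever $x_{\max}\ge1+\delta$.

### 3.2 Control Mechanism

An online controller with horizon $K$ chooses $u_t$ knowing $N$ and the bandwidths up to step $t+K-1$. SODA minimizes the cost of steps $t,\dots,\min\{t+K-1,N\}$ and applies the first action. This is the rule in Equation (2) of [16]. The theorem of [16] concerns a variant that also fixes the final state of each plan.

Let OPT be the offline optimum. The *dynamic regret* of a controller ALG is the worst case of cost(ALG) − cost(OPT). Its *competitive ratio* is the worst case of cost(ALG)/cost(OPT). For randomized controllers we use the expected cost on a sequence fixed in advance.

## 4 THEORETICAL RESULTS

In asymptotic statements we fix $r_{\min}<\omega_{\min}<r_{\max}$ and $\beta,\gamma,\epsilon,\bar x,x_{\max}$. We then set $\omega_{\max}=(1-\delta)r_{\max}$ and take $\delta$ small. Hidden constants depend only on the fixed parameters.

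### 4.1 A Faster Decay Rate

**Theorem 4.1.** *[Informal] For $K\ge C\delta^{-1/2}$, SODA has dynamic regret at most $Ne^{-\Omega(K\sqrt\delta\log(1/\delta))}$ and competitive ratio at most $1+e^{-\Omega(K\sqrt\delta\log(1/\delta))}$.*

Theorem A.4 gives explicit bounds for every $\delta$. The gain is already large at moderate margins. Take $\omega_{\min}=5$, $r_{\min}=1/4$, $x_{\max}=20$, $\beta=\gamma=1$, $\epsilon=1/2$ and $\delta=0.1$. The exponent of [16] is about $0.0008$, and ours is about $0.108$.

### 4.2 Limits for All Controllers

**Theorem 4.2.** *[Informal] If $4\beta\gamma>1$, every online controller has competitive ratio at least $1+\delta^{O(1+K\sqrt\delta)}$. For large $N$, its dynamic regret is at least $N\delta^{O(1+K\sqrt\delta)}$.*

The formal version is Theorem A.5. Decreasing $\delta$ enlarges the set of admissible sequences. Hence, for large $K$ and $0\le\delta\le K^{-2}$, every competitive ratio is at least $1+K^{-O(1)}$. In this regime of weights, a positive drain margin is therefore necessary for any exponential guarantee.

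### 4.3 The Damping Threshold

Under constant bandwidth, the linear optimality equations for a buffer below its target have oscillating solutions exactly when $4\beta\gamma>1$. Our hard instances exploit the resulting overshoot, which triggers a long run at the top bitrate after each bandwidth dip. On the other side of the threshold, a maximum principle excludes such runs for every admissible sequence.

**Theorem 4.3.** *[Informal] If $4\beta\gamma\le1$, the target is far enough from both buffer limits, and $K\ge C\delta^{-1/2}$, then both the optimal competitive ratio and that of SODA are $1+e^{-\Theta(K)}$, uniformly in $\delta$.*

The formal version is Corollary A.9.

## 5 RELATED WORK

### 5.1 Adaptive Bitrate Streaming

Yin et al. [7] applied model predictive control to ABR streaming. BOLA [11] has guarantees for quality and rebuffering, but not for switching. The closest work is [16], which contains the only earlier guarantee we know for the present model. We take from it the model, the controller, and the idea of fixing the active constraints and then joining the resulting perturbation bounds along a segment. Recent work on online storage control [17] measures regret against classes of fixed policies, a different benchmark.

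### 5.2 Online Control with Predictions

Exponential gains from predictions are known for smoothed online optimization [9], linear quadratic control [12], and unconstrained time-varying systems [13]. The results for constrained or nonlinear systems in [10, 14, 15] assume controllability or regularity along optimal trajectories. They do not determine the rate as the actuation margin vanishes. Our lower bound follows Li, Qu and Li [9] in hiding independent randomness beyond the prediction window. The new task is to build an optimal trajectory with long saturated runs and to show that information crosses them.

Several of our tools are classical. The flux estimate follows the energy method for Saint-Venant's principle [1] and the state–costate pairing of turnpike theory [5]. The regret decomposition is the performance difference identity [3]. Maximum principles below a critical parameter are familiar for fourth-order equations of extended Fisher–Kolmogorov type [2, 8].

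## 6 LIMITATIONS AND FUTURE WORK

Our upper and lower exponents match up to factors that depend on the fixed parameters. We do not determine the optimal order when $4\beta\gamma\le1$ and the buffer is small, although Theorem 4.1 still applies. Like the theorem we improve, our results assume exact predictions and a continuous bitrate range. The required horizon can also exceed those used in deployed players.

## 7 CONCLUSION

SODA converges to the offline optimum faster than was previously known. For large buffers, its exponent has the optimal order for every choice of weights. That order changes from a constant to $\sqrt\delta\log(1/\delta)$ at $4\beta\gamma=1$.

## A PROOF OUTLINE

This appendix states the formal results. Appendix B proves the perturbation bounds, Appendix C the upper bound, and Appendix D the lower bounds.

### A.1 Theoretical Setting

Write $a=1/r_{\max}$, $A=1/r_{\min}$, $\mathcal U=[a,A]$ and $\mu=\epsilon\beta$. Center the buffer as $y_t=x_t-\bar x\in\mathcal Y=[-\bar x,x_{\max}-\bar x]$. Let $g(y)=\beta y$ for $y\le0$ and $g(y)=\mu y$ for $y>0$. For any sequence, write $\nabla^2z_t=z_{t+1}-2z_t+z_{t-1}$. Define
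$$\Gamma=\frac{2\gamma A}{\omega_{\min}},\qquad\Pi=[-\Gamma,A+\Gamma],\qquad R=A+2\Gamma,\qquad\ell=1+\left\lceil\sqrt{\frac{2R}{\mu\delta}}\right\rceil,\qquad L=2\ell,$$
$$B=\frac{\omega_{\min}+2\gamma}{\omega_{\min}^2},\qquad M=\frac B\mu+\frac\gamma{\omega_{\min}}.$$
Thus $\Pi$ has length $R$, and $\mu\delta(\ell-1)^2/2\ge R$. We call the model *damped* if
$$4\beta\gamma\le1\qquad\text{and}\qquad\min\{\beta\bar x,\ \mu(x_{\max}-\bar x)\}>R.$$

The action $1/\omega_t$ leaves the buffer unchanged, so every feasible plan can be extended. The action $a$ lowers the buffer by at least $\delta$, and $A$ raises it by at least $\delta$. A step is *saturated* if $u_t\in\{a,A\}$, and *free* otherwise.

Let $\mathcal N$ denote the normal cone of an interval. It equals $\{0\}$ in the interior, $(-\infty,0]$ at the left end, and $[0,\infty)$ at the right end. An *extremal on $[i,n]$* consists of levels $y_{i-1},\dots,y_n\in\mathcal Y$, actions $u_{i-1},\dots,u_{n+1}\in\mathcal U$ and real costates $p_i,\dots,p_{n+1}$ such that, for $i\le t\le n$,
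$$y_t=y_{t-1}+\omega_tu_t-1,\tag{1}$$
$$p_{t+1}-p_t\in g(y_t)+\mathcal N_{\mathcal Y}(y_t),\tag{2}$$
$$\omega_t(p_t-u_t)+\gamma\nabla^2u_t\in\mathcal N_{\mathcal U}(u_t).\tag{3}$$
It is *complete* if $p_{n+1}=0$ and $u_{n+1}=u_n$. With these end conditions, (1)–(3) are the KKT conditions for minimizing $\frac12\sum_{t=i}^nf_t$. They are necessary and sufficient because the cost is convex and the constraints are polyhedral [6, Section 28].

Two facts follow directly from (2) and (3).

- **(F1)** The increment $p_{t+1}-p_t$ has the sign of $y_t$, and its magnitude is at least $|g(y_t)|\ge\mu|y_t|$.
- **(F2)** We have $p_t<-\Gamma\Rightarrow u_t=a\Rightarrow p_t\le a$, and $p_t>A+\Gamma\Rightarrow u_t=A\Rightarrow p_t\ge A$.

### A.2 Decaying Perturbations

Call an index $t$ *tame* if $p_{t+1}<-\Gamma$ implies $y_t>0$, and $p_{t+1}>A+\Gamma$ implies $y_t<0$. The last index of a complete extremal is tame. The first lemma shows that costates lie outside $\Pi$ only during an initial transient.

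**Lemma A.1.** *Consider an extremal on $[i,n]$ for which $n$ is tame.*

*(a) Every index in $[i-1,n]$ is tame.*

*(b) If $p_t<-\Gamma$, then $p_s<-\Gamma$ for all $i\le s\le t$. The same holds for the inequality $p_t>A+\Gamma$.*

*(c) If the extremal is complete and $|g(y_{i-1})|\le R$, then $|p_i|\le R\ell^2$.*

After the transient, saturated runs are short.

**Lemma A.2.** *Consider an extremal on $[i,n]$ whose costates all lie in $\Pi$.*

*(a) Any $L$ consecutive steps in $[i+1,n]$ include a free step.*

*(b) If the model is damped, every step in $[i+\ell,n+1-\ell]$ is free.*

For two extremals, let $Y_t,U_t,P_t$ be the differences of their levels, actions and costates. Put $V_t=U_t-U_{t-1}$, and define the *energy* and the *flux* by
$$e_t=\mu Y_t^2+\omega_tU_t^2+\gamma V_t^2,\qquad\Phi_t=-P_{t+1}Y_t-\gamma V_{t+1}U_t.$$

**Lemma A.3.** *Two extremals on $[1,n]$ with the same bandwidths satisfy*
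$$\Phi_{t-1}-\Phi_t\ge e_t\qquad(1\le t\le n).\tag{4}$$
*Suppose also that $\Phi_n\ge0$, and that each step is either free in both or saturated at the same end in both. If $t_1<\dots<t_k$, with $k\ge1$, are the free steps in $[1,n-1]$, then*
$$e_n\le M(\mu Y_0^2+\omega_{\min}U_0^2)\prod_{j=1}^{k-1}\left(1+\frac{t_{j+1}-t_j}M\right)^{-1}.\tag{5}$$

### A.3 Proof Outline for the Upper Bound

**Theorem A.4.** *Let Assumption 3.1 hold and let $K\ge3L$. Put*
$$\kappa=\frac1L\log\left(1+\frac LM\right),\qquad C_0=M\left(\frac{R^2\ell^4}\mu+\frac{\gamma^2A^2}{\omega_{\min}}\right).$$
*Then*
$$\mathrm{cost(SODA)}-\mathrm{cost(OPT)}\le C_0Ne^{-\kappa(K-3L)},\qquad\frac{\mathrm{cost(SODA)}}{\mathrm{cost(OPT)}}\le1+\frac{C_0}{\omega_{\min}a^2}e^{-\kappa(K-3L)}.$$
*If the model is damped, both bounds hold with $\kappa=\log(1+1/M)$.*

The proof gradually turns on the costs beyond the window. Lemmas A.1–A.3 show that the first action has little effect on those costs. Strong convexity then bounds the loss at each step by the square of this effect.

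### A.4 Proof Outline for the Lower Bounds

Here and in Appendix D we use the asymptotic setting of Section 4. The symbols $c,C$ denote positive constants that depend only on the fixed parameters and may change between occurrences.

**Theorem A.5.** *There are $C,\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$ and $K\ge1$, and let $N$ be sufficiently large in terms of $\delta$ and $K$. From any initial state, every randomized online controller has dynamic regret at least*

*(a) $Ne^{-CK}$ for all weights, and*

*(b) $N\delta^{C(1+K\sqrt\delta)}$ if $4\beta\gamma>1$.*

*Its competitive ratio is at least $1+e^{-CK}$ and $1+\delta^{C(1+K\sqrt\delta)}$, respectively.*

The hard instances are small perturbations of a reference trajectory. An extremal $(y^\circ,u^\circ,p^\circ)$ on $\mathbb Z$, with admissible bandwidths $\omega^\circ$, is *$\delta$-strict* if every step $t$ satisfies three conditions:

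- $p_t^\circ\in\Pi$, and $y_t^\circ$ is at distance at least $\delta$ from the ends of $\mathcal Y$.
- Either $u_t^\circ\in[a+\delta,A-\delta]$, or $u_t^\circ=a$ and the left side of (3) is at most $-\delta$.
- Some free step lies within distance $1/\delta$ of $t$.

Put $\eta=\delta^{24}$ and $\Lambda=\lceil\delta^{-16}\rceil$. Call the steps in $[3\Lambda,N-3\Lambda]$ *central*.

**Lemma A.6.** *Fix a $\delta$-strict extremal, with $\delta$ sufficiently small. Let $\omega$ be admissible with $|\omega_t-\omega_t^\circ|\le\eta$ for all $t$. At every central step, OPT has $p_t\in\Pi$ and $|y_t-y_t^\circ|<\delta$. The step is free if it is free in the reference, and otherwise $u_t=a$.*

For two extremals, define $Z_t=|Y_{t-1}|+|U_{t-1}|+|U_t|+|P_t|$. The next lemma converts slow decay of $Z$ into regret.

**Lemma A.7.** *Let $\omega_t=\omega_t^b+\eta\xi_t$, where $\omega^b$ is fixed and the $\xi_t$ are independent fair bits on a set $\mathcal I$ and zero elsewhere. Suppose every realization satisfies the hypotheses of Lemma A.6 for one reference extremal. Suppose there are $n'$ central free steps $t$, each with a central step $i\in\mathcal I$, $i\ge t+K+1$, such that $Z_t\ge\chi Z_i$ for the optima of any two realizations differing only in $\xi_i$. Then every online controller has expected regret at least $cn'\chi^2\eta^2$.*

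The reference for part (b) is saturated almost all the time.

**Lemma A.8.** *Let $4\beta\gamma>1$ and let $\delta$ be sufficiently small. There is a $\delta$-strict extremal that is periodic, together with its bandwidths, with period $H=\Theta(\delta^{-1/2})$. Its free steps form one run of length $m=\Theta(\log(1/\delta))$ per period. At every step, $\omega_t^\circ\le(1-2\delta)r_{\max}$ and $|y_t^\circ|\ge\delta$.*

The two theorems combine as follows.

**Corollary A.9.** *Let $\mathrm{CR}$ be either the competitive ratio of SODA or the infimum over all randomized online controllers. For small $\delta$ and $K\ge C\delta^{-1/2}$,*
$$\log\frac1{\mathrm{CR}-1}=\begin{cases}\Theta\big(K\sqrt\delta\log(1/\delta)\big)&\text{if }4\beta\gamma>1,\\ \Theta(K)&\text{if the model is damped.}\end{cases}$$

*Proof.* We have $L=\Theta(\delta^{-1/2})$, $M=\Theta(1)$ and $C_0=O(\delta^{-2})$. For a large enough $C$, the condition on $K$ lets us absorb the prefactors of Theorems A.4 and A.5 into their exponents. □

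## B PROOFS OF THE PERTURBATION BOUNDS

### B.1 Proof of Lemma A.1

We treat costates below $\Pi$. The other side is symmetric.

(a) Suppose $t\ge i$ is tame and $p_t<-\Gamma$. If $y_t<0$, then (F1) gives $p_{t+1}<-\Gamma$, contradicting tameness. Hence $y_t\ge0$. By (F2), $u_t=a$, so $y_{t-1}>0$. Backward induction proves the claim.

(b) If $p_{s+1}<-\Gamma$ with $s\ge i$, then $y_s>0$ by (a). Thus $p_s<p_{s+1}$ by (F1).

(c) Suppose $p_i<-\Gamma$, and let $j\le n$ be the last index with $p_j<-\Gamma$. Then $u_i=\dots=u_j=a$ and $y_{j-1}>0$, so $(j-i)\delta\le y_{i-1}\le R/\mu$. For $i\le s\le j$ we have $y_s<y_{i-1}$, so $y_s$ is not the right end of $\mathcal Y$. Equation (2) then gives $p_{s+1}-p_s\le g(y_s)\le R$. Therefore
$$|p_i|\le\Gamma+(j-i+1)R\le R\left(2+\frac R{\mu\delta}\right)\le R\ell^2.\qquad\square$$

### B.2 Proof of Lemma A.2

(a) Suppose steps $j+1,\dots,j+L$ are saturated, where $j\ge i$. We claim that $y_j,\dots,y_{j+L}$ splits into at most two consecutive stretches, each monotone and of one weak sign. If the action is constant, split where the sign changes.

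Otherwise consider the first change of action, say $u_t=A$ and $u_{t+1}=a$; the opposite case is symmetric. By (F2), $p_{t+1}\le a<A\le p_t$, so $y_t<0$. While the action remains $a$, the level stays negative and the costate decreases. By (F2), the action cannot return to $A$ within the run. Splitting after $t$ proves the claim.

One stretch has at least $\ell+1$ terms, spaced at least $\delta$ apart. By (F1), the costate changes over it by at least $\mu\delta\ell(\ell+1)/2>R$. This is a contradiction.

(b) By (F1), $|g(y_t)|\le R$ on $[i,n]$. In a damped model these levels are therefore interior, and $p_{t+1}-p_t=g(y_t)$.

Put $s_t=u_t-a$ and $w_t=p_t-(u_t+a)/2$, and note that $w_t\ge-R$. For $i<t\le n$, write $g(y_t)-g(y_{t-1})=\beta_t(y_t-y_{t-1})$ with $\beta_t\in[\mu,\beta]$. Since $y_t-y_{t-1}\le\omega_ts_t-\delta$,
$$\nabla^2w_t\le\beta\omega_ts_t-\mu\delta-\tfrac12\nabla^2u_t.$$
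Suppose $w_t\le0$. If $s_t=0$, then $\nabla^2u_t\ge0$. If $s_t>0$, then (3) gives $\gamma\nabla^2u_t\ge\omega_t(u_t-p_t)\ge\omega_ts_t/2$. Because $4\beta\gamma\le1$, both cases yield
$$w_t\le0\ \Longrightarrow\ \nabla^2w_t\le-\mu\delta.\tag{6}$$

Now suppose $u_t=a$ for some $t\in[i+\ell,n+1-\ell]$. Then $w_t\le0$ by (F2). By (6), $w_{t\pm1}-w_t\le-\mu\delta/2$ for one choice of sign. Applying (6) repeatedly in that direction gives $w_{t\pm\ell}\le-\mu\delta\ell^2/2<-R$, a contradiction.

The same argument with $s_t=A-u_t$ and $w_t=(u_t+A)/2-p_t$ excludes $u_t=A$. □

### B.3 Proof of Lemma A.3

Using $Y_t-Y_{t-1}=\omega_tU_t$, we obtain
$$\Phi_{t-1}-\Phi_t=(P_{t+1}-P_t)Y_t+\big(\omega_tP_t+\gamma\nabla^2U_t\big)U_t+\gamma V_t^2.$$
Normal cones are monotone. Hence (2) bounds the first term below by $\mu Y_t^2$, and (3) bounds the second below by $\omega_tU_t^2$. This proves (4).

Let $t\le n-1$ be free. Then $P_t=U_t+\gamma(V_t-V_{t+1})/\omega_t$, and $e_t+e_{t+1}\le\Phi_{t-1}$ by (4). Cauchy–Schwarz gives $|P_t|\le\sqrt{B\Phi_{t-1}}$, and also $\gamma|V_t|\le\sqrt{\gamma\Phi_{t-1}}$. Substituting into the definition of $\Phi_{t-1}$ yields
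$$\Phi_{t-1}\le\big(\sqrt B|Y_{t-1}|+\sqrt\gamma|U_{t-1}|\big)^2\le M\big(\mu Y_{t-1}^2+\omega_{\min}U_{t-1}^2\big).\tag{7}$$

At a saturated step, $U$ vanishes and $Y$ does not change. So (7) gives $\Phi_{t_1-1}\le M(\mu Y_0^2+\omega_{\min}U_0^2)$. It also gives $\Phi_{t_{j+1}-1}\le Me_s$ for every $s\in[t_j,t_{j+1}-1]$. Summing (4) over these $s$,
$$\Phi_{t_j-1}\ge\left(1+\frac{t_{j+1}-t_j}M\right)\Phi_{t_{j+1}-1}.$$
Together with $e_n\le\Phi_{t_k-1}$, this proves (5). □

## C PROOF OF THE UPPER BOUND

### C.1 Interpolating Between Two Plans

Fix a step of SODA's trajectory and relabel it as step $0$. The window ends at $n=K-1$, and the session ends at $T$. If $T\le n$, SODA acts optimally from its current state, so assume $T>n$. For a feasible first action $v$ and $\theta\in[0,1]$, define
$$J_\theta(v)=\min\Big\{\sum_{t=0}^nf_t+\theta\sum_{t=n+1}^Tf_t\ :\ u_0=v\Big\}.$$
SODA chooses the minimizer $v^0$ of $J_0$. A clairvoyant controller chooses the minimizer $v^1$ of $J_1$. Let $E=e^{-\kappa(K-3L)}$, with the applicable value of $\kappa$. We will show that
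$$J_1(v^0)-J_1(v^1)\le C_0E.\tag{8}$$

Assume $v^0\ne v^1$. Fix $\theta\in(0,1]$ and $v$ between $v^0$ and $v^1$. The KKT conditions for the unique plan attaining $J_\theta(v)$ split into two parts.

- The *tail* is a complete extremal on $[n+1,T]$, with costates $\tilde p_t$.
- The *head* is an extremal on $[1,n]$, with $p_{n+1}=\theta\tilde p_{n+1}$ and with $u_{n+1}$ replaced by $u_n+\theta(u_{n+1}-u_n)$.

By Lemma A.1(a), $n$ is tame for the tail. Since $0\in\Pi$, it is tame for the head as well.

**The head has $p_t\in\Pi$ for all $t\ge\ell$.** Suppose instead that $p_{k+1}<-\Gamma$ with $\ell-1\le k\le n$. By Lemma A.1 and (F2), $u_1=\dots=u_k=a$ and $y_k>0$. Thus $y_t>(k-t)\delta$ for $0\le t\le k$.

Of SODA's plan and the clairvoyant plan, take the one with the larger first action. It is a complete extremal $(y^+,u^+,p^+)$ on $[0,n]$ or $[0,T]$, and $y_t^+\ge y_t$ for $0\le t\le k$. Since $u_0^+>a$, (F2) gives $p_0^+\ge-\Gamma$. Since $y_k^+>0$, tameness gives $p_{k+1}^+\le A+\Gamma$. But (F1) gives
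$$p_{k+1}^+-p_0^+>\mu\delta k(k+1)/2\ge R,$$
a contradiction. The plan with the smaller first action excludes $p_{k+1}>A+\Gamma$ in the same way.

In particular, $|g(y_n)|\le R$ by (F1). Lemma A.1(c) then gives $|\tilde p_{n+1}|\le R\ell^2$.

### C.2 Sensitivity of the Tail Cost

Let $W_\theta(v)=\sum_{t>n}f_t$ along the plan above, and put $\nu=\mu\omega_0^2+\omega_0$. We claim that
$$|W_\theta(v^0)-W_\theta(v^1)|\le2\sqrt{C_0E\nu}\,|v^0-v^1|.\tag{9}$$

The *pattern* of a plan records which constraints are active at each step and whether $y_t<0$. For a fixed pattern, the KKT conditions define a convex set of plans and costates. So the segment between $v^0$ and $v^1$ splits into finitely many intervals, possibly single points, of constant pattern.

The plan is also continuous in $v$. Indeed, $J_\theta$ is convex and lower semicontinuous on a compact interval, hence continuous. By strong convexity, the squared distance between the plans at $v$ and $v'$ is at most a multiple of $J_\theta(v)+J_\theta(v')-2J_\theta(\frac{v+v'}2)$. It therefore suffices to prove the Lipschitz bound in (9) for two points $v,v'$ with the same pattern.

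For these points, the flux of the heads at $n$ is $\theta$ times that of the tails. The latter is nonnegative by (4) and completeness, so (5) applies to the heads.

Apply Lemma A.2(a) on $[\ell,n]$. There is a free step in $[\ell+1,3\ell]$ and another in $[n-L,n-1]$. Between them, consecutive free steps are at most $L$ apart, and these gaps sum to at least $n-5\ell\ge K-3L$. By concavity, $\log(1+d/M)\ge(d/L)\log(1+L/M)$ for $0\le d\le L$. Hence the product in (5) is at most $E$.

In a damped model, Lemma A.2(b) makes every step in $[2\ell,K-\ell]$ free. This gives at least $K-3L$ gaps of length one, so the product is again at most $E$.

In both cases $e_n\le M\nu E|v-v'|^2$. The optimal tail cost is a convex function of $(y_n,u_n)$, with subgradient $-2(\tilde p_{n+1},\gamma(u_{n+1}-u_n))$. Using the subgradient inequality at both plans,
$$|W_\theta(v)-W_\theta(v')|\le2R\ell^2|Y_n|+2\gamma A|U_n|\le2\sqrt{C_0e_n/M}.$$
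This proves (9).

### C.3 Proof of Theorem A.4

The function $\theta\mapsto J_\theta(v)$ is a minimum of affine functions with bounded slopes. It is therefore concave and Lipschitz, with derivative $W_\theta(v)$ almost everywhere.

Let $\Delta=|v^0-v^1|$. Since $J_0(v)-\nu v^2$ is convex, $J_0(v^1)-J_0(v^0)\ge\nu\Delta^2$. Consequently
$$J_1(v^0)-J_1(v^1)\le\int_0^1\big(W_\theta(v^0)-W_\theta(v^1)\big)\,d\theta-\nu\Delta^2\le2\sqrt{C_0E\nu}\,\Delta-\nu\Delta^2\le C_0E.$$
This is (8). Its left side is SODA's current stage cost plus the change in the clairvoyant cost-to-go. Summed over the session, it telescopes to cost(SODA) − cost(OPT). The ratio bound follows from $\mathrm{cost(OPT)}\ge N\omega_{\min}a^2$. □

## D PROOFS OF THE LOWER BOUNDS

Write $r=r_{\max}$. For each bandwidth sequence, fix one choice of costates for OPT.

### D.1 Proof of Lemma A.6

If $p_s\notin\Pi$, then Lemma A.1(b) and (F2) show that all earlier steps are saturated at the same end. This forces $(s-1)\delta\le x_{\max}$. Hence $p_s\in\Pi$ for $s\ge\Lambda$.

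Compare OPT with the reference on these steps. All differences are bounded by a constant. The computation in Section B.3, with the bandwidth error included, gives
$$\Phi_{s-1}-\Phi_s\ge e_s-C\eta.$$
We also have $|\Phi_s|\le C\sqrt{e_s}\le C$.

Fix a central $t$. Summing over $(t-2\Lambda,t+2\Lambda]$ bounds the total energy there by $C$. So there are $t_-\in(t-2\Lambda,t-\Lambda]$ and $t_+\in(t+\Lambda,t+2\Lambda]$ with $e_{t_\pm}\le C/\Lambda$. Summing again,
$$\sum_{t_-<s\le t_+}e_s\le C\Lambda^{-1/2}+C\eta\Lambda\le C\delta^8.$$
Thus $|Y_s|,|U_s|\le C\delta^4$ for $|s-t|<\Lambda$. At these steps OPT's level is interior, and the free steps of the reference remain free.

At a free step $s$ of the reference within $1/\delta$ of $t$, (3) gives $|P_s|\le C\delta^4$. Summing (2) then gives $|P_t|\le C\delta^3$. The two left sides of (3) at $t$ therefore differ by $O(\delta^3)$. If the reference is saturated at $t$, OPT's left side is negative, which forces $u_t=a$. □

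### D.2 Proof of Lemma A.7

Compare the optima of two realizations that differ only in $\xi_i$. By (1),
$$a\eta-CZ_i\le|Y_i|\le A\eta+CZ_i.$$
By Lemma A.6, either $U_i=0$ or step $i$ is free in both. Using (3) in the second case, we get $|V_{i+1}U_i|\le CZ_i(Z_i+\eta)$ in both cases. The bandwidths agree after $i$, so $\Phi_i\ge\Phi_N=0$. Therefore
$$\mu Y_i^2\le(P_{i+1}-P_i)Y_i\le-P_iY_i-\gamma V_{i+1}U_i\le CZ_i(Z_i+\eta).$$
Together with the lower bound on $|Y_i|$, this gives $Z_i\ge c\eta$. At the free step $t$, (1) and (3) give $Z_t^2\le C(e_t+e_{t+1})$. Hence $e_t+e_{t+1}\ge c\chi^2\eta^2$.

Let $\hat e_s$ be the energy of the difference between the controller's trajectory and OPT. Since $\beta b(x)-\mu(x-\bar x)^2$ is convex, first-order optimality gives
$$\mathrm{cost(ALG)}-\mathrm{cost(OPT)}\ge\sum_s\hat e_s.$$
Condition on the controller's randomness and on all bits except $\xi_i$. The controller's trajectory through step $t+1$ is then fixed, because $i>t+K$. The triangle inequality for the seminorm $\sqrt{e_t+e_{t+1}}$ shows that the conditional mean of $\hat e_t+\hat e_{t+1}$ is at least $(e_t+e_{t+1})/4$. Summing over the $n'$ steps counts each $\hat e_s$ at most twice. □

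### D.3 Proof of Lemma A.8

Put $\tau=\gamma/r$, and let $\lambda\in(0,1)$ solve $\tau(1-\lambda)^2=\lambda$. The operator $1-\tau\nabla^2$ annihilates $\lambda^k$ and $\lambda^{-k}$. For a sequence $q$, define
$$\mathcal D_k(q)=g^{-1}(q_{k-1}-q_k)-g^{-1}(q_k-q_{k+1}).$$
This expression is Lipschitz and positively homogeneous in $q$. We first build the shape of one free run, indexed backward in time.

**Lemma D.1.** *If $4\beta\gamma>1$, there is $\vartheta\in(0,1)$ with the following property. For every large $m$ there are $S_0,\dots,S_{m+1}$, with $S_0=S_{m+1}=0$, such that the numbers $Q_k=S_k-\tau\nabla^2S_k$ $(1\le k\le m)$ and $Q_0=Q_1$ satisfy:*

*(i) $S_1\le1$, $Q_1=-2\tau$, and $c\vartheta^k\le S_k\le C\vartheta^k$ for $1\le k\le m$;*

*(ii) $|Q_k-Q_{k-1}|\ge c\vartheta^k$ for $2\le k\le m$;*

*(iii) $\mathcal D_k(Q)\le rS_k-c\vartheta^k$ for $1\le k<m$.*

*Proof.* **An oscillating solution.** Fix $\beta'<\beta$ with $4\beta'\gamma>1$. Starting from $\hat S_0=0$, $\hat S_1=1$ and $\hat Q_0=\hat Q_1=-2\tau$, solve
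$$\tau\nabla^2\hat S_k=\hat S_k-\hat Q_k,\qquad\nabla^2\hat Q_k=\beta'r\hat S_k\qquad(k\ge1).$$
The characteristic roots $z$ satisfy $\tau\sigma^2-\sigma+\beta'r=0$, where $\sigma=z-2+1/z$. The discriminant is $1-4\beta'\gamma<0$, so no root is real. Thus $\sum_k\hat S_kz^k$ is a rational function without real poles.

Pringsheim's theorem [4, Theorem IV.6] states that a power series with nonnegative coefficients and finite positive radius of convergence is singular at that radius. Hence the terms $\hat S_k$, $k\ge1$, are not all positive.

Let $G_k=(\hat S_k-\lambda\hat S_{k-1})/(1-\lambda)$. The first recurrence becomes
$$G_{k+1}-\hat Q_k=(G_k-\hat Q_k)/\lambda.$$
We have $G_1>0>\hat Q_1$. As long as $G_k>\hat Q_k$, the sequence $G$ increases and $\hat S$ stays positive. So there is a first $j\ge2$ with $G_j\le\hat Q_j$. Then $G_j$ and $\hat S_1,\dots,\hat S_j$ are positive, and
$$\hat Q_1<\dots<\hat Q_{j-1}<G_j\le\hat Q_j.\tag{10}$$

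**A geometric tail.** For $\vartheta\in(\lambda,1)$, put $c_1=(1-\lambda)G_j/(\vartheta-\lambda)$. Define $\bar S_k=\hat S_k$ for $k\le j$, and
$$\bar S_k=c_1\vartheta^{k-j+1}+(\hat S_{j-1}-c_1)\lambda^{k-j+1}\qquad(k\ge j-1).$$
The two definitions agree at $j-1$ and $j$. For $k\ge j-1$, the ratio $\bar S_k/\vartheta^{k-j+1}$ lies between $\hat S_{j-1}$ and $c_1$, and it tends to $c_1$.

Put $Q_k=\bar S_k-\tau\nabla^2\bar S_k$ for $k\ge1$, and $Q_0=Q_1$. Then $Q_k=\hat Q_k$ for $k<j$, while
$$Q_k=c_1\big(1-\tau(1-\vartheta)^2/\vartheta\big)\vartheta^{k-j+1}\qquad(k\ge j).$$
As $\vartheta\uparrow1$, both $c_1$ and $Q_j$ tend to $G_j$. By (10) and $\beta'<\beta$, we can fix $\vartheta$ close enough to one that $Q$ increases strictly on $[1,j]$, decreases strictly afterward, and satisfies:

- $\mathcal D_k(Q)=\nabla^2Q_k/\beta<r\bar S_k$ for $1\le k<j$;
- $\mathcal D_j(Q)<0$;
- $\mathcal D_k(Q)=(1-\vartheta)^2Q_k/(\mu\vartheta)\le\frac12(1-\lambda)r\bar S_k$ for $k>j$.

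**Truncation.** Set
$$S_k=\bar S_k-\bar S_{m+1}\frac{\lambda^{-k}-\lambda^k}{\lambda^{-m-1}-\lambda^{m+1}}.$$
This leaves $Q_1,\dots,Q_m$ unchanged. The subtracted term lies in $[0,\bar S_{m+1}\lambda^{m+1-k}]$, so it tends to zero for fixed $k$. Since $\bar S_k/\vartheta^k$ has a positive limit, for large $m$ the term is at most $\lambda\bar S_k$ throughout $1\le k\le m$. Properties (i)–(iii) follow. □

**Closing the period.** We choose small constants $\zeta$ and then $\alpha$, and finally take $\delta$ small. Below, estimates in powers of $\delta$ may depend on $\zeta$ and $\alpha$; all other constants do not. Put
$$m=\left\lceil\frac{3\log\delta}{4\log\vartheta}\right\rceil,\qquad h=\left\lfloor\sqrt{\frac{\tau\alpha}{\mu\delta}}\right\rfloor,\qquad H=m+h-1.$$
Then $\vartheta^m=\Theta(\delta^{3/4})$. All sequences indexed by $k$ will have period $H$.

Let $s_k=\alpha S_k$ for $1\le k\le m$, and $s_k=0$ for $m<k\le H$. Given trial bandwidths $w\in[(1-\zeta)r,r]^m$, define
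$$q_k=s_k-\frac{\gamma\nabla^2s_k}{w_k}\quad(1\le k\le m),\qquad q_{m+i}=q_m+\frac ih(q_1-q_m)+\mu\delta\,i(h-i)\quad(0\le i\le h).$$
At time $t=-k$, set
$$u_t^\circ=a+s_k,\qquad p_t^\circ=a+q_k,\qquad y_t^\circ=g^{-1}(q_{k-1}-q_k),\qquad\omega_t^\circ=r\,\frac{1+\mathcal D_k(q)}{1+rs_k}.\tag{11}$$
Then $p^\circ_{t+1}-p^\circ_t=g(y^\circ_t)$. Also $y_t^\circ-y_{t-1}^\circ=\mathcal D_k(q)$, so (1) holds. It remains to arrange (3) and check the ranges.

**Saturated steps.** For $1\le k\le m$ we have $q_k=\alpha(Q_k+O(\zeta\vartheta^k))$. In particular, $q_m=O(\delta^{3/4})$ and $q_m-q_1\in[\frac32\tau\alpha,3\tau\alpha]$. Since $\mu\delta h\le\tau\alpha/h$,
$$\frac{\tau\alpha}{2h}\le q_{k-1}-q_k\le\frac{4\tau\alpha}h\qquad(m<k\le H+1).\tag{12}$$
For $m<k\le H$ it follows that $\mathcal D_k(q)=\nabla^2q_k/\mu=-2\delta$, so $\omega^\circ_{-k}=(1-2\delta)r$. The left side of (3) at these steps is
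$$(1-2\delta)rq_k+\gamma(s_{k-1}+s_{k+1}).$$
For $k<H$, (12) bounds this by $-\Omega(\sqrt\delta)+O(\delta^{3/4})$. For $k=H$, property (i) bounds it by $-\gamma\alpha+O(\zeta\alpha)+O(\sqrt\delta)$. Both bounds are below $-\delta$.

**Free steps.** For $1\le k<m$ we have $\mathcal D_k(q)=\alpha(\mathcal D_k(Q)+O(\zeta\vartheta^k))$, with an additional $O(\sqrt\delta)$ error at $k=1$. By (12), $\mathcal D_m(q)=-\Theta(\sqrt\delta)$. Properties (i) and (iii) therefore give
$$-C\alpha\le\mathcal D_k(q)\le rs_k-c\alpha\vartheta^k\qquad(1\le k\le m).$$
For $\alpha$ small relative to $\zeta$, and then $\delta$ small, (11) yields $\omega^\circ_{-k}\in[(1-\zeta)r,(1-2\delta)r]$.

The continuous map $w\mapsto(\omega^\circ_{-k})_{k=1}^m$ thus sends the box of trial bandwidths into itself. Brouwer's theorem provides a fixed point. At that point, the left side of (3) vanishes for $1\le k\le m$ by the definition of $q_k$.

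**Margins.** Take $\zeta$ small enough that $(1-\zeta)r\ge\omega_{\min}$. The sequences $s$, $q$ and $y^\circ$ are all $O(\alpha)$. For small $\alpha$, we therefore have $p^\circ_t\in\Pi$, and the actions and levels keep a constant distance from $A$ and from the ends of $\mathcal Y$. Finally, (i), (ii) and (12) show that $s_k$ on free steps, and $|y_t^\circ|$ on all steps, are $\Omega(\delta^{3/4})$. They exceed $\delta$ when $\delta$ is small. □

### D.4 Proof of Theorem A.5

Since $\mathrm{cost(OPT)}\le CN$, it suffices to prove the regret bounds. A bound on the expected regret over random sequences implies the same bound for some fixed sequence.

**Part (a).** Take the constant reference $\omega^\circ=(\omega_{\min}+r)/2$, $u^\circ=p^\circ=1/\omega^\circ$ and $y^\circ=0$. It is $\delta_0$-strict for a small fixed $\delta_0$. Apply Lemmas A.6 and A.7 with margin $\delta_0$, with $\omega^b=\omega^\circ$, and with a random bit at every step. All realizations are admissible for every $\delta\le\delta_0$.

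At a central free step where two realizations agree, the differences of their optima satisfy
$$\begin{aligned}Y_t&=Y_{t-1}+\omega_tU_t,&P_{t+1}&=P_t+\beta_tY_t,\\ V_{t+1}&=V_t+\omega_t(U_t-P_t)/\gamma,\qquad&U_{t+1}&=U_t+V_{t+1},\end{aligned}\tag{13}$$
for some $\beta_t\in[\mu,\beta]$. Hence $Z_{t+1}\le CZ_t$. For large $N$, Lemma A.7 applies with $i=t+K+1$, $\chi=C^{-K-1}$ and $n'\ge N/2$. This proves (a).

**Part (b).** Take the reference from Lemma A.8, shifted so that its free steps are $jH+1,\dots,jH+m$ for $j\in\mathbb Z$. By Lemma A.6, perturbations of size at most $\eta$ preserve the free steps and the signs of the levels at all central steps. The coefficients $\beta_t\in\{\mu,\beta\}$ are therefore periodic and determined by the reference.

*Making each free run transmit.* View (13) as a linear update of $z_t=(U_t,V_t,Y_{t-1},P_t)$. The update and its inverse have norm at most $C$. Start from $z_1=(1,1,0,0)$, and let $D$ be the resulting value of $U_{m+1}$.

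The vector $z_{m-1}=(U,V,Y,P)$ has norm at least $C^{-m}$. It does not depend on $w=\omega_{m-1}$ or $w'=\omega_m$. Two more updates give
$$D=(U+2V)+\frac{2w}\gamma(U-P)+\frac{w'}\gamma(U+V-P-\beta_{m-1}Y)+\frac{ww'}\gamma\left(\frac{U-P}\gamma-\beta_{m-1}U\right).$$
The coefficients of $w$ and $ww'$ determine $U$ and $P$. The other two coefficients then determine $V$ and $Y$. So some coefficient has magnitude at least $cC^{-m}$.

By interpolation, every coefficient is at most $C\eta^{-2}$ times the largest value of $|D|$ on the four points
$$(w,w')\in(\omega_{m-1}^\circ,\omega_m^\circ)+\{0,\eta\}^2.$$
Since $m=O(\log(1/\delta))$, one of these points has $|D|\ge\delta^C$. Let $\omega^b$ be $\omega^\circ$ with this choice made in every period. Place the random bits at the saturated steps $\mathcal I=H\mathbb Z$. Every realization is admissible and within $\eta$ of $\omega^\circ$.

*Crossing one period.* Flip the bit at step $iH$, and consider $j<i$ with $[jH,iH]$ central. Since $U_{jH}=0$,
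$$z_{jH+1}=U_{jH+1}(1,1,0,0)+(0,0,Y_{jH},P_{jH+1}).$$
The second vector has norm at most $CZ_{jH}$. Step $jH+m+1$ is saturated, so
$$0=U_{jH+m+1}=D\,U_{jH+1}+O(C^mZ_{jH}).$$
It follows that $Z_{jH+1}\le\delta^{-C}Z_{jH}$.

Across the free run, $Z$ grows by a factor of at most $C^m$. Across the following saturated run, $U$ vanishes, $Y$ is constant, and $P$ changes by at most $\beta|Y|$ per step. Hence $Z_{(j+1)H}\le\delta^{-C}Z_{jH+1}$.

*Crossing the window.* Let $k=\lceil(K+2)/H\rceil\le C(1+K\sqrt\delta)$ and $t=(i-k)H+1$. Then $t$ is free and $iH\ge t+K+1$. Iterating the two estimates gives $Z_t\ge\delta^{Ck}Z_{iH}$. For large $N$, at least $N/(2H)$ values of $i$ keep all the steps involved central. By Lemma A.7, the expected regret is at least
$$\frac{cN}H\,\eta^2\delta^{2Ck}\ge N\delta^{C'(1+K\sqrt\delta)}$$
for a suitable constant $C'$. □
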